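# Complexity of Lyapunov functions for memristive circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits of memristors under constant voltage are often described as Hopfield networks, which descend an energy made of one- and two-body terms. Such an energy exists while no memory variable saturates. We prove that with hard saturation no bounded number of bodies suffices, for identical linear-drift memristors with decay and any ratio $R_{off}/R_{on}>1$. We construct planar circuits of $N$ memristors in which every Lyapunov function couples at least $N/4$ variables at once, and every polynomial one has exponentially many monomials. The obstruction is also typical. In dense Erdős–Rényi circuits with random polarities and uniform sources, interactions among $\Omega(\log N)$ variables are necessary with high probability. For sources below the switching threshold, and all but countably many resistance ratios, a polynomial needs degree $\Omega(\sqrt N/\log N)$. Finally, for motions in which the moving memristors are forward biased, we find the exact exponential rate at which the best $k$-body approximation improves with $k$ in the worst case.

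**Keywords:** memristive circuits; Lyapunov functions; Hopfield model; random circuits; lower bounds

## 1. Introduction

A memristor is a resistor whose value depends on the current that has passed through it [2]. When many are wired together, Kirchhoff's laws couple their memory variables, and the circuit obeys a closed equation in which the graph enters through a projector [3]. Whether this dynamics minimizes something, and what, is a basic question for analog computation.

Caravelli [1] proposed that under constant voltage it descends a cubic polynomial with two-body couplings. On binary states this polynomial becomes the objective of a quadratic unconstrained binary optimization (QUBO) problem, which suggests that the circuit is a Hopfield network [4]. The derivation requires a condition on the parameters, and [1] points out that it does not cover memristors that have reached the ends of their range. Sheldon, Caravelli and Coffrin [5] and Caravelli and Sheldon [6] removed the condition with a quartic polynomial, again two-body. Other device models are treated in [7]. Saturation is still left out of the argument in [5], where its effect is tested numerically.

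The omission matters, because the binary states are exactly those in which every memristor is saturated. One may hope to repair it with better coefficients, or with three- and four-body terms. We show that no such repair exists. Saturation raises the number of bodies needed from two to a constant fraction of the circuit in the worst case (Theorem 1). The number is also unbounded in dense random circuits (Theorem 2), and it stays unbounded if one only compares initial and final binary states (Theorem 3). A matching approximation result holds for forward-biased motions (Theorem 4).

Lower bounds on the complexity of Lyapunov functions are known for switched linear systems [8], but we know of none for these circuits. Several of our tools are classical. We use the hardness of parity for polynomial threshold functions [9–11], and a wiring pattern modelled on Shannon's parity switching network [12]. The upper bound uses the Chebyshev expansion of a matrix inverse, as in [13], and an energy built from the dissipated power, as in adaptive transport networks [14]. The proofs are in the Appendices.

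## Memristive circuits

Consider a directed graph with $N$ edges, each carrying a memristor in series with a constant source $S_i$. Memristor $i$ has memory $w_i\in[0,1]$ and resistance $1+\xi w_i$ in units of $R_{on}$, where $\xi>0$. We call it ON when $w_i=0$ and OFF when $w_i=1$, and we write

$$\kappa=1+\xi=\frac{R_{off}}{R_{on}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Let $\alpha,\beta>0$ be the decay and drift constants of [1]. With time in units of $1/\alpha$ and sources in units of $\alpha\beta$, the dynamics is

$$\dot w=F(w):=w-I(w),\qquad I(w)=(\mathbb 1+\xi\Omega W)^{-1}\Omega S. \tag{1}$$

Here $W=\operatorname{diag}(w)$ and $\Omega$ is the orthogonal projector on the cycle space. Equivalently, the currents $I$ are conserved at every node, and there are node potentials $\varphi$ with

$$(1+\xi w_i)I_i=S_i+\varphi_u-\varphi_v\qquad\text{for each edge } i=(u\to v). \tag{2}$$

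We call either side of (2) the voltage on memristor $i$.

A memristor is *pinned* if it is ON with $I_i>0$, or OFF with $I_i<1$. Saturation means that $\dot w_i=0$ for pinned memristors, while the others follow (1). This is a projected dynamical system with a Lipschitz field, so it has unique absolutely continuous trajectories [15]. A binary state in which all memristors are pinned is a stable equilibrium.

A *Lyapunov function* is a function $L:[0,1]^N\to\mathbb R$ that strictly decreases over every time interval in which the state moves. This is implied by the requirement in [1] that $\dot L\le 0$, with equality only when $\dot w=0$. We say that $L$ has *order* at most $k$ if it is a sum of arbitrary functions of at most $k$ memory variables each. A polynomial of degree $k$ has order at most $k$. The function of [5,6],

$$-\frac13\sum_i w_i^3-\frac\xi4\sum_{ij}\Omega_{ij}w_i^2w_j^2+\frac12\sum_i w_i^2(\Omega S)_i ,$$

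has order two and decreases in the interior of the cube.

Our lower bounds come from motions along edges of the cube. For $x\in\{\pm1\}^n$, let $\chi(x)=x_1\cdots x_n$. A *parity test of size $n$* consists of an output memristor $o$, an interval $[t_-,t_+]\subseteq[0,1]$ of positive length, and binary states $w^x$ of the other memristors, such that:

1. each coordinate of $w^x$ depends on at most one $x_a$;
2. for every $x$ and every $w_o\in[t_-,t_+]$, the other memristors are pinned and $\chi(x)F_o<0$.

For each $x$ the output crosses the interval in finite time while everything else stands still. It moves down if $\chi(x)=1$ and up otherwise. We call these $2^n$ motions the *runs* of the test.

**Lemma 1.** *Suppose that a circuit has a parity test of size $n$, and that $L$ has order at most $k$, with $1\le k\le n$. Then the change of $L$, averaged over the runs, is zero, and $L$ fails to decrease on at least $\sum_{j\le (n-k)/2}\binom nj$ runs. Moreover, a polynomial in $w$ that decreases on all runs has at least $(3/2)^n$ monomials.*

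To build a test we need memristors that hold their states while they steer a signal of either sign. A directed ring of four memristors does this. A current circulating in the ring keeps all four pinned. At the same time the ring acts as a Wheatstone bridge, which passes a voltage from one diagonal to the other with a sign set by its state. A chain of rings multiplies these signs.

**Theorem 1.** *For every $\xi>0$ and $n\ge1$ there is a planar circuit with $N=4n+4$ memristors, four at each node, that has a parity test of size $n$ for a nonempty open set of sources. For these sources every Lyapunov function has order at least $N/4$. Every polynomial Lyapunov function has degree at least $N/4$ and at least $(3/2)^{N/4-1}$ monomials.*

No function has order above $N$, so the bound on the order is optimal up to a factor of four.

The sufficient condition of [1] does not remove the obstruction. That condition asks for $\|\Omega S\|/N$ to be large. It can be met by attaching a loop of two ON memristors with a large source at one node, which leaves the test unchanged.

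### Lyapunov functions for random circuits

The simulations in [1] use dense random graphs, and one may ask whether those behave better. Fix $p\in(0,1]$ and $s>0$. A *random circuit* has $V$ nodes, and each pair is joined with probability $p$. Each edge has a uniformly random direction and a source uniform on $[-s,s]$. All choices are independent.

**Theorem 2.** *There is a countable set $\Xi\subset(0,\infty)$ with the following property. For all $p$, $s$ and $\xi$ there is $c>0$ such that, with probability tending to one as $V\to\infty$:*

*(a) the random circuit has a parity test of size at least $c\ln N$, so every Lyapunov function has order greater than $c\ln N$;*

*(b) if $s<\kappa$ and $\xi\notin\Xi$, every polynomial Lyapunov function has degree at least $c\sqrt N/\ln N$.*

The condition $s<\kappa$ says that a source alone cannot switch its own OFF memristor. The set $\Xi$ is not explicit, so for a prescribed value such as $\xi=10$ we assert only (a).

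For part (a), we use the many bistable memristors of the circuit to imprint a pattern on its mean conductances. Part (b) uses the barrier between the two states of one bistable memristor. The derivative of $L$ must vanish there, wherever the other memristors place the barrier. This gives exponentially many linear equations for the coefficients of $L$. The equations depend analytically on $(\xi,S)$, so their generic rank can be computed in a limit in which the circuit becomes a network of ideal switches.

## 2. Asymptotic states and binary optimization

For optimization one might be satisfied with less than a Lyapunov function. It would be enough to have an objective on $\{0,1\}^N$ that is lower at the end of a relaxation than at the beginning. One might also object that the runs in Theorem 1 are short and slow. The next result addresses both points.

**Theorem 3.** *For every $\xi>0$ and $n\ge1$ there is a planar circuit with $N=O(\kappa^2n^3\rho^{-2n})$ memristors, and a family of $2^n$ binary initial states, with the following properties.*

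*(a) From each of these states, one memristor switches completely in time at most $1$, and the circuit stops in a stable binary state. All other currents stay in $[1/4,3/4]$.*

*(b) Every polynomial of degree at most $n$ on $\{0,1\}^N$ has the same average on the final states as on the initial states.*

*In particular, at fixed $\xi$, an objective that all these relaxations improve has degree at least $(1-o(1))\ln N/(2\ln(1/\rho))$.*

By Lemma 1, every QUBO objective fails to improve in a fraction at least $\frac12-O(n^{-1/2})$ of these relaxations. This holds even if the objective is chosen with full knowledge of the circuit.

## An application: approximate Lyapunov functions

Few-body energies may still describe motions that are not too slow, and the chain of rings determines how well they can do so. Let $P(w)=S\cdot I(w)$ be the dissipated power, and put

$$L_*(w)=-\frac{P(w)}{\xi}-\frac13\sum_i w_i^3 .$$

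Along every trajectory, saturation included,

$$\dot L_*=-\sum_i (I_i+w_i)\,\dot w_i^2 . \tag{3}$$

Thus the rational function $L_*$ is a Lyapunov function for any circuit whose currents are positive on the whole cube. The circuit of Theorem 1 has this property when $\xi<1/(5\sqrt N)$.

For a general circuit and $\gamma>0$, call a piece of trajectory *$\gamma$-forward* if $I_i+w_i\ge\gamma$ whenever $\dot w_i\neq0$. Its *speed* is $\|\dot w\|_\infty$. Norms without a subscript are Euclidean or operator norms.

**Theorem 4.** *For every circuit and every $k\ge1$ there is a polynomial $L_k$, of order at most $k$ and degree at most $\max(k,3)$, that decreases along every $\gamma$-forward piece of trajectory whose speed stays above $e_k\|S\|^2/\gamma$, where*

$$e_k=\frac{4}{\xi\sqrt\kappa}\sum_{j>k}j^2\rho^j .$$

The exponential rate cannot be improved. Fix $\xi$. Let $\delta_k$ be the infimum of those $\delta$ for which every circuit has a function of order at most $k$ that decreases along all $1$-forward pieces with speed above $\delta\|S\|^2$.

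**Corollary.** *(a) There are $c,C>0$, depending only on $\xi$, such that*

$$c\,k^{-2}\rho^k\le\delta_k\le C\,k^2\rho^k .$$

*In particular,*

$$\lim_{k\to\infty}\delta_k^{1/k}=\frac{\sqrt{R_{off}}-\sqrt{R_{on}}}{\sqrt{R_{off}}+\sqrt{R_{on}}}.$$

*(b) In a random circuit with fixed $p,s,\xi$, with probability tending to one, the least order of a function that decreases along all $(1/N)$-forward pieces with speed at least $1/N$ is $\Theta(\ln N)$.*

For weak nonlinearity $\rho\approx\xi/4$, and two-body energies are accurate on forward motions. For strong nonlinearity, each further factor of $e$ in resolution asymptotically costs about $\frac12\sqrt{R_{off}/R_{on}}$ more bodies.

## Concluding remarks

Saturation is the limit of the exact correspondence between memristive circuits and two-body energies. Pinned memristors store bits, and Kirchhoff's laws pass high-order functions of those bits to the memristors that still move. A Lyapunov function must reproduce this dependence, in designed circuits and in random ones.

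These results restrict the form of a Lyapunov function, not its existence. They concern functions of the memory variables alone, and they do not exclude energies with auxiliary variables or the heuristic use of (1) on particular instances. We leave open whether the order, like the degree, must grow as a power of $N$ in random circuits. We also do not know whether the rate $\rho^k$ can be reached without the forward-bias restriction.

## Appendix A. Parity tests and the chain of rings

### A.1. Proof of Lemma 1

Let $D(x)=L(w^x,t_+)-L(w^x,t_-)$. The change of $L$ on run $x$ is $-\chi(x)D(x)$. Terms of $L$ that do not involve $w_o$ cancel in $D$, and each remaining term depends on at most $k-1$ of the $x_a$. Hence $D$ is a polynomial of degree at most $k-1<n$, and $\chi D$ has mean zero. This is the argument of [9].

For the count we follow [10]. Suppose that $\chi D\le0$ at fewer than $\sum_{j\le(n-k)/2}\binom nj$ points. Then some nonzero multilinear polynomial $q$ of degree at most $(n-k)/2$ vanishes at all of them. The function $\chi Dq^2$ is nonnegative and not identically zero. But it has mean zero, because $Dq^2$ has degree below $n$. This is a contradiction.

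For the monomials we follow [11]. Each monomial of $L$ contributes to $D$ a multiple of the indicator of a subcube. Let $m_n$ be the least number of such terms in a sum that has the strict sign of $\chi$ everywhere, so that $m_0=1$. Group the terms of such a sum as

$$D=A\,\mathbf 1_{x_n=1}+B\,\mathbf 1_{x_n=-1}+C,$$

where $A,B,C$ do not involve $x_n$. Each of $A+C$, $-B-C$ and $A-B$ has the strict sign of $x_1\cdots x_{n-1}$. Every term occurs in two of these three sums, so $2m_n\ge3m_{n-1}$. ∎

### A.2. Currents in the chain

Since $I$ lies in the range of $\Omega$, we can write $I=Y(w)S$ with

$$Y(w)=\Omega(\mathbb 1+\xi\Omega W\Omega)^{-1}\Omega,\qquad 0\preceq Y(w)\preceq\mathbb 1. \tag{4}$$

The currents $I(w)$ also solve (2) in a state $w'$, provided the sources are replaced by $S-\xi(W-W')I(w)$. Therefore

$$I(w')-I(w)=\xi\,Y(w')(W-W')I(w). \tag{5}$$

In particular, lowering a single coordinate $w_o$ by $t$ changes each current by at most $\xi t|I_o(w)|$. It multiplies $I_o$ itself by a factor of at least one.

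The chain has nodes $a^+$ and $a^-$ for $0\le a\le n$. For $1\le a\le n$, ring $a$ is the directed cycle

$$(a-1)^+\to a^+\to(a-1)^-\to a^-\to(a-1)^+ .$$

Call an edge of a ring *straight* if it joins nodes with equal signs, and *crossed* otherwise. If $x_a=1$, the straight edges of ring $a$ are ON and the crossed edges are OFF. If $x_a=-1$, the states are reversed. With parameters $J,J'\ge0$ and $S_*>0$, the full circuit is as follows.

| Edge | State | Source |
|---|---|---|
| each edge of ring $a$ | set by $x_a$ | $(1+\kappa)J/2$ |
| $0^+\to0^-$ | OFF | $\kappa J$ |
| $0^-\to0^+$ | ON | $J+S_*$ |
| output $o$: $n^+\to n^-$ | $w_o$ | $\kappa J'$ |
| return edge: $n^-\to n^+$ | ON | $J'$ |

When $J'=0$ we allow the return edge to be omitted.

The graph is planar. Place $a^\pm$ at coordinates $\pm(a+1)$ on the horizontal axis for even $a$ and on the vertical axis for odd $a$. The rings are then nested rhombi. The edges between $0^\pm$ go inside the first, and those between $n^\pm$ go outside the last.

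**Lemma 2.** *At $w_o=1$ we have $I_o=J'+\chi(x)\tau S_*$, where $\tau$ does not depend on $x,J,J',S_*$ and*

$$\frac{\rho^n}{3\kappa(2n+1)}\le\tau\le1 .$$

*The current in the return edge is within $S_*$ of $J'$. All remaining currents are within $S_*$ of $J$.*

*Proof.* We use superposition. First set $S_*=0$. Let a current $J$ circulate in each ring and in the loop between $0^\pm$, and let $J'$ circulate in the loop between $n^\pm$. Equation (2) then holds with

$$\varphi_{a^+}=\varphi_{a^-},\qquad \varphi_{a^+}-\varphi_{(a-1)^+}=x_a\xi J/2 .$$

By (4), the source $S_*$ adds at most $S_*$ in absolute value to each current. This gives the last two claims and the bound $\tau\le1$.

Now keep only the source $S_*$. Put $g_\pm=1\pm1/\kappa$, and let $g\le g_+$ be the total conductance of the edges between $n^\pm$. For potentials $\varphi_{a^\pm}=\pm x_1\cdots x_a\,v_a$, conservation of current reduces to

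$$3g_+v_0-g_-v_1=S_*,\qquad (g_++2g)v_n=g_-v_{n-1},$$

$$2g_+v_a=g_-(v_{a-1}+v_{a+1})\qquad(0<a<n).$$

These equations do not involve $x$. Let $\theta=g_+/g_-=(\rho+\rho^{-1})/2$. In terms of Chebyshev polynomials, with $U_{-1}=0$, all equations but the first are solved by

$$v_{n-j}=v_n\Big[T_j(\theta)+\frac{2g}{g_-}U_{j-1}(\theta)\Big].$$

The bracket is positive and increasing in $j$. The first equation therefore fixes $v_n>0$, and it gives $v_0\ge S_*/6$. Moreover,

$$T_n(\theta)\le\rho^{-n},\qquad U_{n-1}(\theta)\le n\rho^{1-n},\qquad g/g_-\le\theta\le\rho^{-1},$$

so $v_0\le(2n+1)\rho^{-n}v_n$. The contribution to $I_o$ is $2\chi(x)v_n/\kappa$, which proves the lower bound on $\tau$. ∎

### A.3. Proof of Theorem 1

Keep the return edge, and take $J=1/2$, $J'=1$ and $S_*=1/4$. At $w_o=1$, the two currents between $n^\pm$ lie in $[3/4,5/4]$, and all others lie in $[1/4,3/4]$. Also $F_o=-\chi\tau/4$.

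Let $\eta=\tau/(16\kappa)$ and $w_o\in[1-\eta,1]$. By (5), each current changes by at most $5\xi\eta/4<5/64$, so every memristor other than $o$ stays pinned. Furthermore,

$$|F_o+\chi\tau/4|\le\eta+\tfrac54\xi\eta<\tau/8 .$$

This is a parity test on $[1-\eta,1]$. Its defining inequalities are strict and hold on a compact set, so they persist for nearby sources. Lemma 1 gives order at least $n+1=N/4$, and it gives the bound on monomials. ∎

For later use, the runs are $1$-forward, their speed exceeds $\tau/8$, and $\|S\|^2\le\kappa^2N$. Also, by (5), the currents anywhere in the cube differ from those at $(w^x,1)$ by at most $\frac54\xi\sqrt N$. They are therefore all positive if $\xi<1/(5\sqrt N)$.

### A.4. Proof of Theorem 3

Omit the return edge, and take

$$J'=0,\qquad S_*=2/\tau,\qquad M=\lceil4S_*+8\xi\rceil,\qquad J=M/2 .$$

Then $I_o=2\chi$ at $w_o=1$. By (5), for all $w_o\in[0,1]$ we have $\chi I_o\ge2$, and hence $\chi F_o\le-1$. Every other current stays within $S_*+2\xi\le M/4$ of $M/2$.

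Replace each edge other than $o$ by $M$ parallel strings of $M$ memristors. Give each new memristor the direction and state of the old edge, and $1/M$ of its source. The graph remains planar, and the potentials of the old nodes do not change. Each new memristor carries $1/M$ of the old current, so its current lies in $[1/4,3/4]$ and it is pinned.

We have obtained a parity test on $[0,1]$. Each run takes time at most $1$ and ends with the output pinned, which proves (a). Lemma 1 gives (b). Finally, $N=(4n+2)M^2+1$ and $M\le32\kappa(2n+1)\rho^{-n}$. ∎

## Appendix B. Random circuits

Constants in this Appendix may depend on $p$, $s$ and $\xi$. Put $h=\min(s,1)/4$, and call an edge *free* if its source lies in $[h,2h]$. An edge is free with probability $p_0=h/(2s)$. If all potential differences are at most $h/2$, the voltage on a free edge lies in $[h/2,5h/2]\subset(0,1)$. Such an edge is then pinned in either binary state.

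### B.1. Control of the potentials

With probability tending to one, any two nodes have at least $p^2V/2$ common neighbours. We assume this from now on.

Given a state and trial potentials $\psi$, compute currents from (2) with $\psi$ in place of $\varphi$. Let the *residual* $r_u$ be the resulting net current out of $u$. The error $\zeta=\psi-\varphi$ satisfies

$$\max\zeta-\min\zeta\le\frac{4\kappa}{p^2V}\max_u|r_u| . \tag{6}$$

Indeed, $r_u=\sum_vg_{uv}(\zeta_u-\zeta_v)$, where $g_{uv}\ge1/\kappa$ is the conductance if $u,v$ are adjacent, and $g_{uv}=0$ otherwise. Let $\zeta$ be largest at $u$ and smallest at $u'$. All terms of $r_u-r_{u'}$ are nonnegative, and each common neighbour contributes at least $(\zeta_u-\zeta_{u'})/\kappa$. This proves (6).

### B.2. Proof of Theorem 2(a)

**The states.** Let $n$ be even, with $2^n\le V^{1/4}$; we fix it below. Choose $2^n\lfloor V/2^{n+1}\rfloor$ nodes and label them by vectors $z\in\{\pm1\}^n$, using each label equally often. For a labelled node $u$, put

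$$m_u=\frac1n\sum_ax_az_a(u),\qquad f_u=\prod_az_a(u).$$

Among the other nodes choose disjoint sets $A_+$ and $A_-$ of size $\lfloor V/4\rfloor$. Put $m_u=\pm1$ on $A_\pm$ and $m_u=0$ on the remaining nodes. Put $f_u=0$ on all unlabelled nodes. These choices are made before the circuit is drawn. Writing $\langle\cdot\rangle$ for the average over nodes, we have $\langle m\rangle=\langle f\rangle=0$.

Edges with source below $h$ are OFF, and edges with source above $2h$ are ON. Let $\varepsilon=1/24$. Each free edge $u\to v$ independently receives one of two rules.

- With probability $\varepsilon$, it is ON with probability $\frac12+\frac14(f_u-f_v)$.
- Otherwise it picks one of its endpoints $u'$ uniformly. If $u'$ is labelled, it picks an index $a$ uniformly and is ON exactly when $x_az_a(u')=1$. If not, it is ON with probability $(1+m_{u'})/2$.

These auxiliary random choices are made once and used for all $x$. Each edge state then depends on at most one $x_a$. For fixed $x$, a free edge $u\to v$ is ON with probability

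$$\frac12+\frac{1-\varepsilon}4(m_u+m_v)+\frac\varepsilon4(f_u-f_v).$$

**The mean circuit.** Let $g_0$ be the mean conductance of an edge when the free edges are set by fair coins. Then $g_0>p_0g_-/2$, where $g_-=1-1/\kappa$. Average over the presence, direction, source and state of an edge. For deterministic potentials $\psi$, the expected current from $u$ to $v$ is

$$pg_0\big[(1+b\,m_u+b\,m_v)(\psi_u-\psi_v)+\lambda(f_u-f_v)\big], \tag{7}$$

with the positive constants

$$b=\frac{(1-\varepsilon)p_0g_-}{4g_0}<\frac12,\qquad \lambda=\frac{3h\varepsilon p_0g_-}{8g_0}<\frac h{32}.$$

Take

$$\psi_u=\frac{\mu-\lambda f_u}{1+bm_u},\qquad \mu=\lambda\,\frac{\langle f/(1+bm)\rangle}{\langle1/(1+bm)\rangle}.$$

Then $\langle\psi\rangle=0$. Averaging $(1+bm)\psi=\mu-\lambda f$ gives $b\langle m\psi\rangle=\mu$. The average over $v$ of the bracket in (7) is therefore $(1+bm_u)\psi_u-\mu+\lambda f_u=0$, so every residual has mean zero. Also $|\mu|\le\lambda$, which gives $|\psi_u|\le4\lambda<h/8$.

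The parity enters through $\mu$. Using $1/y=\int_0^\infty e^{-ty}dt$ and the fact that $n$ is even,

$$2^{-n}\sum_z\frac{\prod_az_a}{1+\frac bn\sum_ax_az_a}=\chi(x)\int_0^\infty e^{-t}\sinh^n(bt/n)\,dt .$$

The integral is at least $n!\,(b/n)^n\ge(b/e)^n$. At least a quarter of the nodes are labelled when $V$ is large. The average $\langle1/(1+bm)\rangle$ is at most $2$ and does not depend on $x$. Hence, for $u\in A_-$ and $v\in A_+$,

$$\psi_u-\psi_v=\frac{2b\mu}{1-b^2}=\chi(x)\sigma,\qquad \frac{b\lambda}4\Big(\frac be\Big)^n\le\sigma\le\frac h4,$$

where $\sigma$ does not depend on $x$. Choose $n=2\lfloor\ln V/(8\ln(e/b))\rfloor$. Then $2^n\le V^{1/4}$ and $\sigma\ge(b\lambda/4)V^{-1/4}$.

**The actual circuit.** For fixed $x$ and $u$, the residual $r_u$ has mean zero and is a sum of $V-1$ independent terms bounded by $s+h$. By Hoeffding's inequality and a union bound,

$$\max_{x,u}|r_u|=O(\sqrt{V\ln V})$$

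with probability tending to one. With probability tending to one there is also a free edge $o$ directed from $A_-$ to $A_+$.

Giving $w_o$ any value in $[0,1]$ changes each residual by $O(1)$. By (6), all potential differences agree with those of $\psi$ up to $O(\sqrt{\ln V/V})=o(\sigma)$, uniformly in $x$ and $w_o$. For large $V$ they are at most $h/2$. ON edges have source at least $h$ and OFF edges have source at most $2h$, so all edges other than $o$ are pinned.

At $w_o=t$ we have

$$(1+\xi t)F_o=t(1+\xi t)-S_o-\chi(x)\sigma+o(\sigma).$$

Let $t_0\in[h/\kappa,2h]$ solve $t_0(1+\xi t_0)=S_o$. The interval $|t-t_0|\le\sigma/(8\kappa)$ lies in $(0,1)$, and on it $|t(1+\xi t)-S_o|\le\sigma/4$. Thus $\chi F_o\le-\sigma/(2\kappa)$ on this interval for large $V$, and we have a parity test of size $n$. The existence of a test is a property of the circuit alone, so the auxiliary choices can now be discarded. ∎

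These runs are $h/(2\kappa)$-forward, and their speed is at least a constant times $V^{-1/4}$.

### B.3. Barriers and analytic continuation

Fix $d\ge1$, and put

$$m=\lceil\log_2(d+1)\rceil,\qquad \ell=2d+1,\qquad n=m\ell .$$

A *ladder* in a directed graph consists of distinct nodes $a^\pm$ for $0\le a\le n$, all four edges between each two consecutive pairs, and the two edges $0^+0^-$ and $n^+n^-$. Their directions are arbitrary. The last edge is the output $o$, and we name its endpoints so that it points from $n^+$ to $n^-$.

Define $w^x$ as follows. Between pairs $a-1$ and $a$, the straight edges are ON if $x_a=1$, and the crossed edges are ON if $x_a=-1$. The edge $0^+0^-$ is ON. Every other edge of the graph, apart from $o$, is OFF. The ON edges form a path, which $o$ closes into a cycle.

By Thévenin's theorem, at $w_o=t$,

$$I_o=\frac{E_x}{1+\xi t+R_x},\qquad E_x=S_o+\varphi'_{n^+}-\varphi'_{n^-}.$$

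Here $\varphi'$ denotes the potentials in the circuit with $o$ removed, and $R_x$ is the effective resistance between $n^\pm$ in that circuit. The ON path gives $0\le R_x\le2n+1$. If $E_x>0$, then $F_o$ is strictly increasing for $t\ge0$. Its zero $t_x$, the barrier, is the positive root of

$$\xi t_x^2+(1+R_x)t_x=E_x . \tag{8}$$

**Lemma 3.** *Fix a directed graph and a ladder in it. For all but countably many $\xi>0$, the following holds for almost every $S$ at which all $E_x$ are positive. The functions*

$$x\mapsto t_x^{\,j}\prod_{a\in B}x_a,\qquad 0\le j\le d,\quad |B|\le d, \tag{9}$$

*are linearly independent on $\{\pm1\}^n$.*

*Proof.* Let $\mathcal D$ be the set of $(\xi,S)$ with $\xi>0$ and all $E_x>0$. We do not require any memristor to be pinned in this definition. The set $\mathcal D$ is open and connected, because it is given by the condition that $S_o$ exceed a continuous function of the other parameters. Its sections at fixed $\xi$ are convex. By (8), the Gram determinant $\Gamma(\xi,S)$ of the functions (9) is real analytic on $\mathcal D$.

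We first show that $\Gamma\not\equiv0$. Define sources $S'$ as follows. Put $S'_o=2^m$. For $0\le i<m$, take the two ladder edges from $(i\ell)^+$ to the next pair, and give each a source $2^i$ pushing toward that pair. All other sources vanish.

Follow the cycle in the direction of $o$. It descends the ladder from $n^-$ and then ascends it to $n^+$. It meets $(i\ell)^+$ while ascending exactly when

$$\chi_i(x):=x_{i\ell+1}\cdots x_n=1 .$$

The total source around the cycle is therefore

$$\mathcal E_x=2^m+\sum_{i=0}^{m-1}2^i\chi_i(x)\ge1 .$$

With the sources $S'$, the potentials $\varphi'$ minimize

$$\sum_{e=(u\to v)\ne o}\frac{(S'_e+\varphi'_u-\varphi'_v)^2}{1+\xi w_e}.$$

Potentials that cancel the sources along the ON path give a value $O(1/\xi)$. So the voltages on ON edges tend to zero as $\xi\to\infty$, and summing around the cycle gives $E_x(\xi,S')\to\mathcal E_x$. Now take $S=\xi S'$. This point lies in $\mathcal D$ for large $\xi$, and (8) gives $t_x\to\sqrt{\mathcal E_x}$. By continuity it suffices to prove independence for $t_x=\sqrt{\mathcal E_x}$.

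For $y\in\{\pm1\}^m$, let $X_y$ be the set where $\chi_i(x)=y_i$ for all $i$. On $X_y$ the function $\sqrt{\mathcal E_x}$ has a constant value $t_y$, and these $2^m\ge d+1$ values are distinct. Suppose that $\sum_{j\le d}q_j(x)t_x^j=0$ for all $x$, where each $q_j$ is multilinear of degree at most $d$. Then $Q_y=\sum_jq_jt_y^j$ vanishes on $X_y$.

Every nonempty product of distinct $\chi_i$ is a multilinear monomial of degree at least $\ell>2d$. It is therefore orthogonal to $Q_y^2$, and

$$0=\sum_xQ_y(x)^2\prod_i\big(1+y_i\chi_i(x)\big)=\sum_xQ_y(x)^2 .$$

So $Q_y$ vanishes everywhere, for every $y$. For each $x$, the polynomial $\sum_jq_j(x)t^j$ then has at least $d+1$ roots. Hence all $q_j$ vanish, and $\Gamma\not\equiv0$.

Next, the values of $\xi$ at which $\Gamma$ vanishes on the whole section have no accumulation point in $(0,\infty)$. Otherwise, the identity theorem in the variable $\xi$ would make $\Gamma$ vanish on a box in $\mathcal D$, and hence on all of $\mathcal D$. These values are therefore countable. For every other $\xi$, we use the fact that a nonzero real analytic function on a connected open set vanishes only on a null set [16]. ∎

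### B.4. Proof of Theorem 2(b)

Let $\Xi$ be the union of the exceptional sets of Lemma 3 over all $d$, all finite directed graphs and all ladders. It is countable. Let $\xi\notin\Xi$. Given the graph, the sources have a density. So, almost surely, the functions (9) are independent for every ladder whose $E_x$ are all positive.

The free edges form an Erdős–Rényi graph with edge probability $p_1=pp_0$. By Chernoff and union bounds, it has the following two properties with probability tending to one:

- any two nodes have at least $p_1^2V/2$ common neighbours;
- every set of at least $p_1^2V/4$ nodes spans an edge.

Take $d=\lfloor c_1V/\ln V\rfloor$, with $c_1>0$ so small that $2n+2\le p_1^2V/4$. We can then build a ladder of free edges greedily. Start from a free edge. At each step choose two unused common neighbours of the current pair, and at the last step choose two that are joined by a free edge.

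Apply (6) with $\psi=0$. In the all-OFF state the residuals are $O(\sqrt{V\ln V})$ with probability tending to one, by Hoeffding's inequality. A state $(w^x,t)$ differs from it in at most two edges at each node, so the same bound holds there. All potential differences are therefore $o(1)$, uniformly in $x$ and $t\in[0,1]$.

The ON edges are free, so they are pinned. The OFF edges have voltage at most $s+o(1)<\kappa$, so they are pinned too. The output is free, so $F_o<0$ at $t=0$ and $F_o>0$ at $t=1$. Thus $E_x>0$ and $0<t_x<1$, and the output moves away from $t_x$ on both sides.

Suppose that $L$ is a polynomial Lyapunov function of degree at most $d$. Then $t\mapsto L(w^x,t)$ has a strict maximum at $t_x$, so

$$\partial_oL(w^x,t_x)=0\qquad\text{for all }x .$$

Each coordinate of $w^x$ is an affine function of at most one $x_a$. Hence $\partial_oL(w^x,t)$ is a linear combination of the terms $t^j\prod_{a\in B}x_a$ with $j,|B|\le d$. By Lemma 3 all its coefficients vanish. Then $L(w^x,t)$ is constant in $t$, which contradicts the strict maximum. The degree therefore exceeds $d$, and $V\ge\sqrt{2N}$ gives the stated bound. ∎

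## Appendix C. Truncation of the power functional

### C.1. Proof of (3) and Theorem 4

Let $K=\mathbb 1+\xi\Omega W\Omega$. By (4), $P=(\Omega S)^{\mathsf T}K^{-1}\Omega S$, and differentiation gives $\partial_iP=-\xi I_i^2$. Hence $\partial_iL_*=I_i^2-w_i^2$. For almost every time, $\dot w_i$ is either $0$ or $w_i-I_i$. This proves (3).

The symmetric matrix $X=\mathbb 1-2\Omega W\Omega$ has spectrum in $[-1,1]$, and $K=\frac\xi2(\theta\mathbb 1-X)$ with $\theta=(\rho+\rho^{-1})/2$. The generating function of the Chebyshev polynomials gives

$$K^{-1}=\frac1{\sqrt\kappa}\Big(\mathbb 1+2\sum_{j\ge1}\rho^jT_j(X)\Big).$$

Define $L_k$ by keeping only the terms $j\le k$ in the formula for $L_*$. Since $X$ is affine in $w$, the polynomial $L_k$ has the stated order and degree.

Differentiating the recurrence $T_{j+1}=2XT_j-T_{j-1}$ gives

$$\frac d{dt}T_j(X)=U_{j-1}(X)\dot X+2\sum_{l=1}^{j-1}U_{j-1-l}(X)\,\dot X\,T_l(X).$$

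We have $\|T_l(X)\|\le1$, $\|U_l(X)\|\le l+1$ and $\|\dot X\|\le2\|\dot w\|_\infty$. The derivative therefore has norm at most $2j^2\|\dot w\|_\infty$. Summing over $j>k$ gives

$$|\dot L_k-\dot L_*|\le e_k\|S\|^2\|\dot w\|_\infty .$$

On a $\gamma$-forward piece of trajectory, (3) now yields

$$\dot L_k\le-\|\dot w\|_\infty\big(\gamma\|\dot w\|_\infty-e_k\|S\|^2\big),$$

which is negative at the stated speeds. ∎

### C.2. Proof of the Corollary

Theorem 4 gives $\delta_k\le e_k\le Ck^2\rho^k$. For the lower bound, take the circuit of Appendix A.3 with $n=k$. Its runs are $1$-forward and faster than $\tau/8$, and no function of order at most $k$ decreases on all of them. Hence

$$\delta_k\ge\frac{\tau}{8\|S\|^2}\ge\frac{\rho^k}{24\kappa^3(2k+1)(4k+4)} .$$

This proves (a).

For (b), note that $N$ is of order $V^2$ with probability tending to one. The runs of Appendix B.2 are then $(1/N)$-forward and have speed at least $1/N$, which gives the lower bound. For the upper bound, use $\|S\|^2\le s^2N$ and apply Theorem 4 with $\gamma=1/N$, choosing $k=O(\ln N)$ so that $e_ks^2N^3<1$. ∎

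## References

1. F. Caravelli, Asymptotic behavior of memristive circuits, *Entropy* 21, 789 (2019), arXiv:1712.07046.
2. D. B. Strukov, G. S. Snider, D. R. Stewart, R. S. Williams, The missing memristor found, *Nature* 453, 80–83 (2008).
3. F. Caravelli, F. L. Traversa, M. Di Ventra, Complex dynamics of memristive circuits: analytical results and universal slow relaxation, *Phys. Rev. E* 95, 022140 (2017).
4. J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* 79, 2554–2558 (1982).
5. F. C. Sheldon, F. Caravelli, C. Coffrin, Fully analog memristive circuits for optimization tasks: a comparison, arXiv:2009.00758 (2020).
6. F. Caravelli, F. C. Sheldon, Phases of memristive circuits via an interacting disorder approach, arXiv:2009.00114 (2020).
7. F. Barrows, F. C. Sheldon, F. Caravelli, Network analysis of memristive device circuits: dynamics, stability and correlations, arXiv:2402.16015 (2024).
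8. A. A. Ahmadi, R. M. Jungers, Lower bounds on complexity of Lyapunov functions for switched linear systems, *Nonlinear Anal. Hybrid Syst.* 21, 118–129 (2016).
9. M. Minsky, S. Papert, *Perceptrons*, MIT Press (1969).
10. J. Aspnes, R. Beigel, M. Furst, S. Rudich, The expressive power of voting polynomials, *Combinatorica* 14, 135–148 (1994).
11. S. Basu, N. Bhatnagar, P. Gopalan, R. J. Lipton, Polynomials that sign represent parity and Descartes' rule of signs, *Comput. Complexity* 17, 377–406 (2008).
12. C. E. Shannon, A symbolic analysis of relay and switching circuits, *Trans. AIEE* 57, 713–723 (1938).
13. S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* 43, 491–499 (1984).
14. D. Hu, D. Cai, Adaptation and optimization of biological transport networks, *Phys. Rev. Lett.* 111, 138701 (2013).
15. P. Dupuis, A. Nagurney, Dynamical systems and variational inequalities, *Ann. Oper. Res.* 44 (1993).
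16. B. S. Mityagin, The zero set of a real analytic function, *Math. Notes* 107, 529–530 (2020).
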